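# An integral test for the bootstrap of general empirical measures

Claude

*Autonomous unpublished manuscript*

Running head: An integral test for the bootstrap.

**Abstract**

Let $\mathcal F$ be a countable class of functions with a $P$-integrable envelope. Let $\Delta_n$ be the mean Kantorovich distance, in the supremum norm over $\mathcal F$, between the law of the empirical process and its bootstrap estimate. It is shown that $\sum\Delta_n/n<\infty$ implies $\mathcal F\in CLT(P)$, with no limit law assumed. The test is exact: for every nonincreasing sequence with $n^{-1/5}\le r_n\le1$ and $\sum r_n/n=\infty$, some class of sets is not Donsker and has $\Delta_n=O(r_n)$. The test comes from two lower bounds for the bootstrap error, with constants independent of $\mathcal F$ and $P$. These also show that $\Delta_n\to0$ is possible only if the mean norm of the empirical process is $o(\log n)$, which is best possible, and that a bootstrap rate $n^{-a}$, $0<a<1/2$, forces the same rate in the central limit theorem.

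*AMS subject classifications.* Primary: 60F17, 62G09; secondary: 60B12.

*Key words and phrases:* bootstrap, empirical processes, Donsker classes, Kantorovich distance, lower bounds.

**1. Introduction.** Giné and Zinn (1990) proved, under measurability conditions, that Efron's (1979) bootstrap of the empirical process converges in probability to a Radon centered Gaussian law if and only if the indexing class is Donsker. Their converse starts from a fixed Gaussian limit. A user of the bootstrap needs less, namely that the bootstrap law be close to the true law at the same sample size. In this article we determine how close the two laws must be for the converse to survive.

Let $X_i$ be i.i.d.$(P)$ on $(S,\mathcal S)$. Throughout, $\mathcal F$ is a countable class of measurable functions whose envelope $F=\sup_{f\in\mathcal F}|f|$ is finite and $P$-integrable. Let $P_n(\omega)$ be the empirical measure, and let $\hat P_n(\omega)$ be the empirical measure of $n$ independent draws from $P_n(\omega)$. Put

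$$\nu_n=n^{1/2}(P_n-P),\qquad \hat\nu_n^\omega=n^{1/2}(\hat P_n(\omega)-P_n(\omega)).$$

We write $\mathcal F\in CLT(P)$, or say that $\mathcal F$ is Donsker, if $\nu_n$ converges weakly in $\ell^\infty(\mathcal F)$ to a Radon limit. That limit is the $P$-Brownian bridge $G_P$. For processes $\xi,\eta$ on $\mathcal F$ let

$$W(\xi,\eta)=\inf E\|\xi'-\eta'\|_{\mathcal F},\tag{1.1}$$

where the infimum runs over all couplings of their laws on $\mathbf R^{\mathcal F}$. This is the Kantorovich distance, the first of the Mallows metrics used by Bickel and Freedman (1981). The error of the bootstrap is

$$\Delta_n=\int W(\hat\nu_n^\omega,\nu_n)\,dP^{\mathbf N}(\omega).\tag{1.2}$$

We prove that, for an absolute constant $C$,

$$E\|\nu_n\|_{\mathcal F}\le C\sum_{m\le n}\frac{\Delta_m}m.\tag{1.3}$$

We also prove that if $\sum\Delta_m/m<\infty$, then $\mathcal F\in CLT(P)$ and, for $0<\alpha<1/2$,

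$$W(\nu_n,G_P)\le C_\alpha\sum_{m=1}^\infty\min\Big(1,\frac mn\Big)^\alpha\frac{\Delta_m}m.\tag{1.4}$$

An example shows that the summability condition is exact. For instance, an error of order $(\log n)^{-p}$ with $p>1$ forces the Donsker property, whereas an error of order $1/\log n$ does not.

The converse theorems known to us for general classes, such as that of Giné and Zinn and its recent extension to generative bootstraps by Lin and Han (2026), assume conditional convergence or asymptotic equicontinuity. The closest result without a limit law is due to Mammen (1992): for real linear statistics, the bootstrap is consistent exactly when the normal approximation with estimated variance is. That result is qualitative and one-dimensional. Radulović (1998) showed that a bootstrap can work without the CLT for dependent data. Chernozhukov, Chetverikov and Kato (2016) and Deng and Zhang (2020) give upper bounds outside the Donsker setting, but for the law of one supremum rather than of the whole process.

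The idea of the proof is easiest to see with random signs in place of the bootstrap weights. Let $Y_i$ be i.i.d. and centered, and suppose that, given the data, $\sum_{i\le n}\varepsilon_iY_i$ is close in law to an independent copy of $\sum_{i\le n}Y_i$. Adding the latter sum, we find that $\sum(1+\varepsilon_i)Y_i$, which is twice a sum of about $n/2$ terms, is close to a sum of $2n$ terms. So $\nu_{n/2}$ is close to $\nu_{2n}$. This is the mechanism of the Kac–Bernstein characterization of the normal law (Kac (1939)).

For Efron's weights no single step of this kind works. After Poissonization, a device of Le Cam that Giné and Zinn also use, we combine infinitely many steps according to the coefficients of a power series. This requires subtracting independent summands, which $W$ does not allow. We therefore build an auxiliary sum, use it, and take it apart again. Borrowing and returning an auxiliary object is known as catalysis in quantum information (Jonathan and Plenio (1999)).

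Section 2 contains the lower bounds. Section 3 contains the example, the integral test, and a version for the bounded Lipschitz distance.

**2. The lower bounds for the bootstrap error.** The letters $C,c$ denote positive absolute constants, and subscripts indicate dependence on a parameter.

If finite classes $\mathcal F_d$ increase to $\mathcal F$, then the corresponding distances $W_d$ increase to $W$. Indeed, extend optimal couplings for $\mathcal F_d$ to couplings on $\mathbf R^{\mathcal F}$, take a weak limit point, and use lower semicontinuity and monotone convergence. In particular, the integrand in (1.2) is measurable, and it suffices to prove (1.3) and (1.4) for finite classes.

We use two standard properties of $W$. For series of independent terms converging absolutely in $L_1$, and for any $\sigma$-algebra $\mathcal G$,

$$W\Big(\sum\xi_k,\sum\eta_k\Big)\le\sum W(\xi_k,\eta_k),\qquad W(\xi,\eta)\le E\,W\big(\mathcal L(\xi|\mathcal G),\mathcal L(\eta|\mathcal G)\big).\tag{2.1}$$

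We also use two inequalities for a function $J$ of $n$ independent variables (Boucheron, Lugosi and Massart (2013), Theorems 3.1 and 6.2). The Efron–Stein inequality states that $\operatorname{Var}J\le\sum E(J-J^{(i)})^2$ whenever $J^{(i)}$ does not depend on the $i$-th variable. The bounded differences inequality states that if changing one variable changes $J$ by at most $2n^{-1/2}$, then

$$\Pr\{|J-EJ|>u\}\le2e^{-u^2/2}.\tag{2.2}$$

Until the end of Proposition 2.4, $\mathcal F$ is finite and $\|\cdot\|=\|\cdot\|_{\mathcal F}$. Put

$$Y_i=(f(X_i)-Pf)_{f\in\mathcal F},\qquad S_n=\sum_{i\le n}Y_i,\qquad\Phi(n)=E\|S_n\|,\qquad\kappa=\Phi(1).$$

The function $\Phi$ is nondecreasing and subadditive. Since $\hat\nu_1^\omega=0$, we have $\kappa=\Delta_1$. Let $Z(s)=S_{N(s)}$, where $N$ is an independent Poisson process of rate 1. The cost of Poissonization is measured by

$$\rho(s)=\sup_{j\ge0}\frac{W(S_j,Z(s))}{1+|j-s|/\sqrt s},\qquad s>0.$$

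**2.1. Lemma.** *For all $s>0$, $\rho(s)\le\kappa\sqrt s$ and $\rho(s)\le2\Phi(\lceil\sqrt s\rceil)$.*

**Proof.** We have $W(S_j,Z(s))\le E\Phi(|j-N(s)|)$ and $E|j-N(s)|\le|j-s|+\sqrt s$. Now use $\Phi(k)\le\kappa k$ for the first bound, and $\Phi(k)\le(1+k/\ell)\Phi(\ell)$ with $\ell=\lceil\sqrt s\rceil$ for the second. The proof is valid in any separable Banach space. □

A *profile* is a nonnegative measure $\lambda$ on $\mathbf Z\setminus\{0\}$ with $\sum|k|\lambda(k)<\infty$. Measures on $\mathbf Z$ are identified with their restrictions to $\mathbf Z\setminus\{0\}$, so that $\delta_0=0$. With independent copies $Z_k$ of $Z$, put

$$Z[\lambda]=\sum_kkZ_k(\lambda(k)),\qquad d(\lambda,\lambda')=W(Z[\lambda],Z[\lambda']).$$

Thus $\lambda(k)$ is the expected number of observations that carry weight $k$. Adding profiles corresponds to adding independent vectors. Hence

$$d\Big(\sum\lambda_j,\sum\lambda_j'\Big)\le\sum d(\lambda_j,\lambda_j'),\qquad d(\lambda,\lambda')\le\kappa\sum_k|k|\,|\lambda(k)-\lambda'(k)|.\tag{2.3}$$

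Let $\pi_k=e^{-1}/k!$. For integers $a\ge0$ define

$$K_a=\sum_{k\ge0}\pi_k\delta_{a+k-1},\qquad\epsilon_a(t)=d(t\delta_a+t\delta_1,\ tK_a).$$

Fix $0<\beta<1/2$, $T>0$, and a function $\Omega$ on $(0,T]$ such that

$$\rho\le\Omega\quad\text{and}\quad\Omega(s)/s^\beta\text{ is nondecreasing}.\tag{2.4}$$

For $0<t\le T$ set

$$h(t)=\Omega(t)+t^\beta\sum_{1\le m\le t}m^{-1/2-\beta}\Delta_m.$$

Then $h(\theta t)\le\theta^\beta h(t)$ for $0<\theta\le1$. The next lemma is the only place where the accuracy of the bootstrap enters the proof of Proposition 2.4.

**2.2. Lemma.** *For $a\ge0$ and $0<t\le T$, $\epsilon_a(t)\le C_\beta(1+a)h(t)$.*

**Proof.** Let $s\le T$ and $m=\lfloor s\rfloor$. Let $M_i$ be the number of times the index $i$ occurs in a resample of size $m$ from $m$ observations. Then $\sqrt m\,\hat\nu_m=\sum_{i\le m}(M_i-1)Y_i$. Conditioning on the data in (2.1) gives

$$W\Big(\sum_{i\le m}(a+M_i-1)Y_i,\ aS_m+S_m'\Big)\le\sqrt m\,\Delta_m,\tag{2.5}$$

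where $S'_m$ is an independent copy of $S_m$. If $m=0$, both sides are taken to be zero. Since $|m-s|\le\sqrt s$,

$$W\big(aS_m+S_m',\ Z[s\delta_a+s\delta_1]\big)\le2(1+a)\rho(s).\tag{2.6}$$

Let $J_k=\#\{i\le m:M_i=k\}$. We claim that

$$E(J_k-s\pi_k)^2\le e(k+3)s\pi_k.\tag{2.7}$$

First, $EJ_k\le m/k!$. Discarding one draw changes $J_k$ by at most 1, and does so only if the index drawn has multiplicity $k$ or $k+1$. So the Efron–Stein inequality gives

$$\operatorname{Var}J_k\le E\big(kJ_k+(k+1)J_{k+1}\big)\le(k+1)s/k!.$$

Next, for $m\ge1$ the binomial$(m,1/m)$ law is within $1/m$ of the Poisson$(1)$ law in total variation. Therefore $|EJ_k-s\pi_k|\le2$, and this also holds for $m=0$. Both numbers lie in $[0,s/k!]$, so the square of their difference is at most $2s/k!$. This proves (2.7).

Given $(M_i)$, the first vector in (2.5) has the law of $\sum_k(a+k-1)S^{(k)}_{J_k}$, where the $S^{(k)}$ are independent copies of the sequence $(S_j)$. By (2.1), (2.7) and (2.4), its distance from $Z[sK_a]$ is at most

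$$\sum_{k\ge0}(a+k+1)\big(1+\sqrt{e(k+3)}\big)\pi_k^\beta\,\Omega(s)\le C_\beta(1+a)\Omega(s).$$

Together with (2.5) and (2.6), this yields

$$\epsilon_a(s)\le\sqrt m\,\Delta_m+C_\beta(1+a)\Omega(s).$$

By (2.3), $\epsilon_a$ is continuous and $\epsilon_a(t)\le\epsilon_a(s)+\epsilon_a(t-s)$. Averaging over $s\in(0,t)$, we get

$$\epsilon_a(t)\le\frac2t\sum_{m\le t}\sqrt m\,\Delta_m+C_\beta(1+a)\Omega(t).$$

Finally, $1/t\le t^\beta m^{-1-\beta}$ for $m\le t$. □

So a profile $t\delta_a+t\delta_1$ can be exchanged for $tK_a$ at small cost. We wish to exchange $4\delta_1$ for $\delta_2$. The following identity does this formally.

**2.3. Lemma.** *There are real numbers $\gamma_a$, $a\ge1$, and an absolute constant $C_0$ such that $|\gamma_a|\le C_06^{-a}$ and, on $\mathbf Z\setminus\{0\}$,*

$$\sum_{a\ge1}\gamma_a(K_a-\delta_a-\delta_1)=\delta_2-4\delta_1.\tag{2.8}$$

**Proof.** Consider the entire function

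$$g(z)=\frac{e^{z-1}-z}{(z-1)^2}=\int_0^1(1-u)e^{u(z-1)}\,du,\qquad z=x+iy.$$

The integral is positive if $y=0$, and has nonzero imaginary part if $0<|y|\le\pi$. If $\pi<|y|\le2\pi$, then $\operatorname{Im}(e^{z-1}-z)=e^{x-1}\sin y-y\ne0$. Thus $g$ has no zeros in $|z|\le2\pi$.

It follows that $z/g(z)=\sum_{a\ge1}\gamma_az^a$ has radius of convergence greater than 6. Also $\sum\gamma_a=1/g(1)=2$. The generating function of $K_a$ is $z^{a-1}e^{z-1}$, so that of the left side of (2.8), taken on all of $\mathbf Z$, is

$$\frac{e^{z-1}-z}{g(z)}-2z=z^2-4z+1.$$

The constant term is the mass at 0. □

**2.4. Proposition.** *If (2.4) holds and $4n\le T$, then*

$$W(\nu_n,\nu_{4n})\le C_\beta\Big(\frac{\Omega(4n)}{\sqrt n}+\sum_{m\le4n}\Big(\frac mn\Big)^{1/2-\beta}\frac{\Delta_m}m\Big).\tag{2.9}$$

**Proof.** For a nonnegative sequence $u=(u_a)_{a\ge0}$ with $\sum au_a<\infty$, write $\partial u=\sum u_a(K_a-\delta_a-\delta_1)$. By (2.3), for every profile $\lambda$,

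$$\lambda\ge\sum_au_a(\delta_a+\delta_1)\quad\Longrightarrow\quad d(\lambda,\lambda+\partial u)\le\sum_a\epsilon_a(u_a).\tag{2.10}$$

(a) We first turn a multiple of $\delta_1$ into a profile that charges every positive integer. Take $u_a=6^{-a}$ and put

$$\sigma_r=\tfrac65\delta_1+\sum_{0\le a<r}u_a(K_a-\delta_a-\delta_1),\qquad\sigma=\tfrac65\delta_1+\partial u.$$

Since $K_{a-1}(a)=\pi_2=1/(2e)$ and $3/e-1>1/10$,

$$u_{a-1}K_{a-1}-u_a\delta_a\ge\tfrac1{10}6^{-a}\delta_a,\qquad a\ge1.$$

Using $\sum u_a=6/5$, we find

$$\sigma_r-u_r(\delta_r+\delta_1)=\sum_{a>r}u_a\delta_1+\sum_{a=1}^r(u_{a-1}K_{a-1}-u_a\delta_a)\ge0.$$

So (2.10) applies to each passage from $s\sigma_r$ to $s\sigma_{r+1}$. Letting $r\to\infty$ with the help of (2.3), we obtain

$$\sigma\ge\tfrac1{10}\sum_{a\ge1}6^{-a}\delta_a,\qquad d\big(\tfrac65s\delta_1,s\sigma\big)\le\sum_{a\ge0}\epsilon_a(s6^{-a}).\tag{2.11}$$

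(b) Next we carry out (2.8) in the presence of $\sigma$. Put $L=10C_0$, $L'=\sum|\gamma_a|$, and

$$\lambda=L\sigma+(L'+4)\delta_1,\qquad\lambda'=L\sigma+L'\delta_1+\delta_2.$$

By (2.11), both profiles dominate $\sum|\gamma_a|(\delta_a+\delta_1)$. By (2.8), $\lambda+\partial\gamma^+=\lambda'+\partial\gamma^-$, where $\gamma^\pm$ are the positive and negative parts of $\gamma$. Two applications of (2.10) give

$$d(s\lambda,s\lambda')\le\sum_{a\ge1}\epsilon_a(s|\gamma_a|).$$

Use (2.11) once to produce $Ls\sigma$ and once to remove it. With $Q=\frac65L+L'$, the result is

$$d\big((Q+4)s\delta_1,\ Qs\delta_1+s\delta_2\big)\le2\sum_{a\ge0}\epsilon_a(Ls6^{-a})+\sum_{a\ge1}\epsilon_a(s|\gamma_a|).$$

Let $t=(Q+4)s\le T$ and $q=Q/(Q+4)$. Each argument of $\epsilon_a$ on the right is at most $t6^{-a}$. Lemma 2.2 therefore gives

$$d\Big(t\delta_1,\ qt\delta_1+\frac{(1-q)t}4\delta_2\Big)\le C_\beta\sum_{a\ge0}(1+a)6^{-a\beta}h(t)\le C_\beta h(t).\tag{2.12}$$

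(c) Apply (2.12) successively to the remaining masses $qt,q^2t,\dots$ at 1. The costs are summable because $h(q^jt)\le q^{j\beta}h(t)$. In the limit,

$$W\big(Z(t),2Z(t/4)\big)=d\big(t\delta_1,\tfrac t4\delta_2\big)\le C_\beta h(t).$$

Taking $t=4n$, we get $W(S_{4n},2S_n)\le C_\beta h(4n)+\rho(4n)+2\rho(n)$. Division by $2\sqrt n$ gives (2.9). □

We now return to countable classes. The first lower bound is as follows.

**2.5. Theorem.** *There is an absolute constant $C$ such that, for every $P$, every countable $\mathcal F$ with $\int F\,dP<\infty$, and every $n$,*

$$E\|\nu_n\|_{\mathcal F}\le C\sum_{m\le n}\Delta_m/m.$$

**Proof.** We may assume that $\mathcal F$ is finite. Choose $R$ with $4^R\le n<4^{R+1}$, and put $\Lambda=\sum_{m\le4^R}\Delta_m/m\ge\kappa$. For $r\le R$,

$$E\|\nu_{4^r}\|\le\kappa+\sum_{0\le i<r}W(\nu_{4^i},\nu_{4^{i+1}}).$$

Apply (2.9) with $\beta=1/4$ and $T=4^R$. Since $\sum_{i:\,4^{i+1}\ge m}(m/4^i)^{1/4}\le C$, we obtain

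$$E\|\nu_{4^r}\|\le C\Lambda+C\sum_{0\le i<r}2^{-i}\Omega(4^{i+1})\tag{2.13}$$

for any $\Omega$ satisfying (2.4).

By Lemma 2.1 we may first take $\Omega(s)=\kappa\sqrt s$. This gives $E\|\nu_{4^r}\|\le C(r+1)\Lambda$. By monotonicity, $\Phi(\ell)\le C\Lambda\ell^{3/4}$ for $1\le\ell\le4^R$.

Lemma 2.1 now permits $\Omega(s)=C\Lambda s^{3/8}$ on $(0,4^R]$. With this choice the sum in (2.13) is at most $C\Lambda$, so $E\|\nu_{4^R}\|\le C\Lambda$. Finally, $\Phi(n)\le4\Phi(4^R)$. □

The second lower bound contains the converse theorem.

**2.6. Theorem.** *Let $\mathcal F$ be countable, $\int F\,dP<\infty$, and $\sum\Delta_m/m<\infty$. Then $\mathcal F\in CLT(P)$. Moreover, for $0<\alpha<1/2$ and all $n$,*

$$W(\nu_n,G_P)\le C_\alpha\sum_{m=1}^\infty\min(1,m/n)^\alpha\,\Delta_m/m.\tag{2.14}$$

**Proof.** By Theorem 2.5, $\sup_nE|\nu_n(f)|<\infty$ for each $f\in\mathcal F$. Symmetrization and Khinchin's inequality show that $E(n^{-1}\sum_{i\le n}Y_i(f)^2)^{1/2}$ is bounded. The strong law and Fatou's lemma then give $Pf^2<\infty$. So $G=G_P$ is defined as a process on $\mathcal F$.

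To prove (2.14), let $\mathcal F$ be finite. Then $W(\nu_n,G)\to0$ by the CLT and uniform integrability. Fix $\eta>0$ and put $b=1/2-\alpha$. For $s\ge1$ let

$$\Psi(s)=\eta+\sum_m\min(1,m/s)^\alpha\Delta_m/m,\qquad H(s)=\sqrt s\,\Psi(s).$$

Then $H(s)/\sqrt s$ is nonincreasing, $H(s)/s^b$ is nondecreasing, and $H(1)\ge\kappa$. Since $\Psi\ge\eta$, the number

$$A=1+\sup_{j\ge1}W(\nu_j,G)/\Psi(j)$$

is finite. By its definition,

$$W(S_j,\sqrt j\,G)\le AH(j)\quad(j\ge1),\qquad E\|G\|\le AH(1).\tag{2.15}$$

We will use (2.15) to bound $\rho$, and then deduce that $A\le C_\alpha+A/2$.

Let $s\ge1$ and $\ell=\lceil s^{1-b}\rceil$, so that $\sqrt s\le\ell\le2s^{1-b}$. For integers $j,j'\ge0$ put

$$k=|j-j'|,\qquad i=\min(j,j',\ell),\qquad y=1+\frac{|j-s|+|j'-s|}{\sqrt s}.$$

By (2.1) and (2.15),

$$W(S_j,S_{j'})\le W(S_i,S_{i+k})\le2AH(\ell+k)+\big(\sqrt{i+k}-\sqrt i\big)AH(1).$$

Since $k\le y\sqrt s\le y\ell$,

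$$H(\ell+k)\le2yH(s^{1-b})\le2ys^{-b^2}H(s).$$

If $i=\ell$, then $\sqrt{i+k}-\sqrt i\le k/\sqrt\ell\le ys^{b/2}$. Otherwise $\sqrt{i+k}-\sqrt i=|\sqrt j-\sqrt{j'}|\le y$. Moreover,

$$s^{b/2}H(1)\le s^{-b/2}H(s)\le s^{-b^2}H(s).$$

Hence $W(S_j,S_{j'})\le5Ays^{-b^2}H(s)$. Taking $j'=N(s)$ and averaging, we get

$$\rho(s)\le\Omega(s):=10As^{-b^2}H(s),\qquad s\ge1.$$

Put $\Omega(s)=\Omega(1)\sqrt s$ for $s<1$. By Lemma 2.1 and the inequality $b-b^2\ge b/2$, condition (2.4) holds with $\beta=b/2$ and every $T$.

Add the inequalities (2.9) at the sample sizes $n,4n,16n,\dots$. Since $1/2-\beta>\alpha$,

$$\sum_{r\ge0:\,4^{r+1}n\ge m}\Big(\frac m{4^rn}\Big)^{1/2-\beta}\le C_\alpha\min(1,m/n)^\alpha.$$

Therefore

$$W(\nu_n,G)\le C_1\big(1+An^{-b^2}\big)\Psi(n),$$

where $C_1$ depends only on $\alpha$. Choose $n_0=n_0(\alpha)$ with $C_1n_0^{-b^2}\le1/2$. For $n\ge n_0$ the right side is at most $(C_1+A/2)\Psi(n)$. For $n<n_0$ we have $\Psi(n_0)\le\Psi(n)$ and

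$$W(\nu_n,\nu_{n_0})\le2\kappa\sqrt{n_0}\le2n_0\Psi(n).$$

Altogether $A\le1+2n_0+C_1+A/2$, so $A\le C_\alpha$. Letting $\eta\to0$ proves (2.14) for finite classes, and hence for countable ones.

It remains to prove that $\mathcal F\in CLT(P)$. By (2.14) and dominated convergence, $W(\nu_n,G_P)\to0$. Also $\liminf\Delta_m=0$. So, given $\eta>0$, there are $m$ and $\omega$ such that $W(\nu_n,\hat\nu_m^\omega)<3\eta$ for all large $n$.

The process $\hat\nu_m^\omega$ takes finitely many values, each a bounded function on $\mathcal F$. Partition $\mathcal F$ into finitely many sets $\mathcal A_i$ on which each of these functions oscillates by at most $\eta$. Then

$$\limsup_nE\max_i\sup_{f,g\in\mathcal A_i}|\nu_n(f)-\nu_n(g)|\le7\eta.$$

The existence of such a partition for every $\eta$, together with finite-dimensional convergence, implies weak convergence to a Radon limit (van der Vaart and Wellner (1996), Theorems 1.5.4 and 1.5.6). □

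**2.7. Remark.** If $\Delta_n=O(n^{-a})$ with $0<a<1/2$, then (2.14) with $\alpha>a$ gives $W(\nu_n,G_P)=O(n^{-a})$. Thus every polynomial lower bound in this range for the Gaussian approximation (1.1) is also one for the bootstrap, along a subsequence. If $\Delta_n=O((\log n)^{-p})$ with $p>1$, then $W(\nu_n,G_P)=O((\log n)^{1-p})$.

**2.8. Remark.** No inequality holds in the opposite direction. Let $P$ be a centered Gaussian law on $\ell_2$ with eigenvalues $\sigma_1^2\ge\sigma_2^2\ge\cdots$, and let $\mathcal F$ be a countable dense set of linear functionals in the unit ball. Then $W(\nu_n,G_P)=0$. But $\hat\nu_n^\omega$ lies in a subspace of dimension at most $n$. By the equivalence of Gaussian moments, $\Delta_n\ge c(\sum_{k>n}\sigma_k^2)^{1/2}$, and this can tend to zero arbitrarily slowly.

**3. The example and the integral test.** We use the finite subsets of $\mathbf N$. For the subsets of $\mathbf N$, the Donsker property is equivalent to $\sum\sqrt{P\{k\}}<\infty$ by the theorem of Borisov and of Durst and Dudley (1981). The estimates of $E\|\nu_n\|$ below are standard (cf. Berend and Kontorovich (2012)). The point is that the bootstrap error can be smaller than they are by a whole logarithm.

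**3.1. Proposition.** *Let $r_n$ be nonincreasing, with $n^{-1/5}\le r_n\le1$. Let $\mathcal F$ consist of the indicators of the finite subsets of $\mathbf N$, and let*

$$P\{k\}=p_k=\theta\,r_{k^4}^2/k^2,\qquad k\ge1,$$

*where $\theta\in[1/2,1]$ is the normalizing constant. Then:*

*(a) $\Delta_n\le Cr_n$, and $W(\hat\nu_n^\omega,\nu_n)=O(r_n)$ for almost every $\omega$.*

*(b) $E\|\nu_n\|_{\mathcal F}\ge c\sum_{m\le n}r_m/m$.*

*(c) $W(\nu_n,G_P)\ge c\sum_{m\ge9^4n^2}r_m/m$.*

**Proof.** Identify a signed measure with its sequence of masses $z$. Then $\frac12|z|_1\le\|z\|_{\mathcal F}\le|z|_1$.

(a) We work with the $\ell_1$ norm, which can only increase $W$. Since $p_k\le k^{-2}$,

$$\Phi(\ell)\le\sum_k\min\big(\sqrt{\ell p_k},\,2\ell p_k\big)\le C\sqrt\ell\,\log(e\ell).\tag{3.1}$$

Fix the data. Let $n_k$ be the number of observations equal to $k$, and put $\hat p=(n_k/n)$ and $\tau=|\hat p-p|_1$. Let $\hat S_j,\hat Z,\hat\Phi$ be the objects $S_j,Z,\Phi$ for the law $\hat p$. A maximal coupling of the individual draws gives $\hat\Phi(\ell)\le\Phi(\ell)+2\ell\tau$. By Lemma 2.1 and (3.1),

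$$W(S_n,Z(n))+W(\hat S_n,\hat Z(n))\le Cn^{1/4}\log(en)+8\sqrt n\,\tau.\tag{3.2}$$

In law,

$$Z(n)=\xi-\Big(\sum_k\xi_k\Big)p,\qquad\hat Z(n)=\hat\xi-\Big(\sum_k\hat\xi_k\Big)\hat p,$$

where $\xi$ and $\hat\xi$ have independent centered Poisson coordinates with parameters $np_k$ and $n_k$ respectively. Let $\psi(j,\lambda)$ be the Kantorovich distance between the centered Poisson laws with parameters $j$ and $\lambda$, and put $V=\sum_k\psi(n_k,np_k)$. Coupling coordinate by coordinate gives $W(Z(n),\hat Z(n))\le2V+\sqrt n\,\tau$. With (3.2),

$$\sqrt n\,W(\hat\nu_n^\omega,\nu_n)\le2V+9\sqrt n\,\tau+Cn^{1/4}\log(en).\tag{3.3}$$

By (3.1), $E\sqrt n\,\tau\le C\log(en)$. By (2.2) and the Borel–Cantelli lemma, $\sqrt n\,\tau=O(\log n)$ almost surely. Since $\sqrt n\,r_n\ge n^{3/10}$, only $V$ remains to be estimated.

Clearly $\psi(j,\lambda)\le2(j+\lambda)$. By Esseen's (1958) mean central limit theorem, a sum of i.i.d. centered copies of $\zeta$ is within $CE|\zeta|^3/E\zeta^2$, in Kantorovich distance, of the centered normal law with the same variance. Split a Poisson variable into i.i.d. terms of parameter at most 1. We obtain

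$$\psi(j,\lambda)\le C+|\sqrt j-\sqrt\lambda|\le C+|j-\lambda|/\sqrt\lambda.$$

Use the first bound on $\psi$ for $\lambda\le1$ and the second for $\lambda>1$. This gives

$$E\exp\psi(N(\lambda),\lambda)\le\exp\big(C\min(\lambda,1)\big).$$

The counts $(n_k)$ are distributed as independent Poisson variables with parameters $np_k$, conditioned on having sum $n$. That event has probability at least $1/(e\sqrt n)$. Also,

$$\sum_k\min(np_k,1)\le n^{1/4}+\sum_k\min(nr_n^2k^{-2},1)\le C\sqrt n\,r_n.$$

Consequently $Ee^V\le\exp(C\sqrt n\,r_n)$. Jensen's inequality gives $EV\le C\sqrt n\,r_n$. Markov's inequality and the Borel–Cantelli lemma give $V=O(\sqrt n\,r_n)$ almost surely. Now (a) follows from (3.3).

(b) We have $p_k\ge\frac12k^{-4}$. Hence $1-p_k\ge1/32$ for all $k$, and $np_k\ge1/2$ for $k\le n^{1/4}$. A centered binomial variable $\zeta$ of variance $v$ satisfies $E\zeta^4\le3v^2+v$, and $E|\zeta|\ge v^{3/2}/(E\zeta^4)^{1/2}$ by Hölder's inequality. So $E|\nu_n\{k\}|\ge c\sqrt{p_k}$ for $k\le n^{1/4}$. It remains to note that

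$$\sum_{k^4\le m<(k+1)^4}\frac{r_m}m\le\frac{15\,r_{k^4}}k\le C\sqrt{p_k}.\tag{3.4}$$

(c) For $k\ge8\sqrt n$ we have $E|G_P\{k\}|\ge\frac12\sqrt{p_k}$ and $E|\nu_n\{k\}|\le2\sqrt n\,p_k\le\frac14\sqrt{p_k}$. Under any coupling, therefore,

$$E\|\nu_n-G_P\|_{\mathcal F}\ge\frac18\sum_{k\ge8\sqrt n}\sqrt{p_k}.$$

Apply (3.4). □

The integral test is as follows.

**3.2. Theorem.** *Let $r_n$ be nonincreasing, with $n^{-1/5}\le r_n\le1$. Then the following are equivalent:*

*(a) $\sum r_n/n<\infty$.*

*(b) For every $P$ and every countable class $\mathcal F$ with $\int F\,dP<\infty$, $\Delta_n=O(r_n)$ implies $\mathcal F\in CLT(P)$.*

*(c) For every $P$ on $\mathbf N$, with $\mathcal F$ the class of finite sets, $\Delta_n=O(r_n)$ implies $\mathcal F\in CLT(P)$.*

**Proof.** (a) ⇒ (b) is Theorem 2.6, and (b) ⇒ (c) is trivial. If (a) fails, then the law $P$ of Proposition 3.1 has $\Delta_n=O(r_n)$ and $E\|\nu_n\|_{\mathcal F}\to\infty$. By (2.2), $\|\nu_n\|_{\mathcal F}\to\infty$ in probability. So $\mathcal F\notin CLT(P)$, and (c) fails. □

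**3.3. Remark.** Parts (a) and (b) of Proposition 3.1 show that Theorem 2.5 is attained, up to a constant, for every sequence $r_n$ considered there. In particular, $\Delta_n\to0$ implies $E\|\nu_n\|_{\mathcal F}=o(\log n)$, and nothing better can be said. Indeed, given $0<a_n=o(\log n)$, take

$$r_n=\max\Big\{n^{-1/5},\ \sup_{m\ge n}\min\Big(1,\frac{a_m}{\log(m+1)}\Big)\Big\}.$$

Then the bootstrap is consistent, even almost surely, while $E\|\nu_n\|_{\mathcal F}\ge ca_n$ for large $n$.

Similarly, take $r_n=\max\{n^{-1/5},(\log en)^{-p}\}$ with $p>1$. Then $\Delta_n=O((\log n)^{-p})$, while $W(\nu_n,G_P)$ has the exact order $(\log n)^{1-p}$. So the logarithm lost in Remark 2.7 cannot be recovered.

Finally we pass to the distance used by Giné and Zinn. Let

$$d_{BL}(\xi,\eta)=\sup|EH(\xi)-EH(\eta)|,$$

where the supremum is over all $H$ that depend on finitely many coordinates, are bounded by 1, and are 1-Lipschitz for $\|\cdot\|_{\mathcal F}$. This is at most their distance $d_{BL^*}$, and at most $W$. Put $\Delta_n^{BL}=\int d_{BL}(\hat\nu_n^\omega,\nu_n)\,dP^{\mathbf N}(\omega)$.

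**3.4. Corollary.** *Let $\mathcal F$ be countable and uniformly bounded.*

*(a) If $d_{BL}(\hat\nu_n^\omega,\nu_n)\to0$ in probability, then $E\|\nu_n\|_{\mathcal F}=o(\log n)$.*

*(b) If $\Delta_n^{BL}=O((\log n)^{-p})$ for some $p>1$, then $\mathcal F\in CLT(P)$. This is false for $p=1$.*

**Proof.** We may assume that $F\le1$. The function $\varphi(x)=x\sqrt{\log(e/x)}$ is increasing and concave on $[0,1]$. In view of Theorems 2.5, 2.6 and 3.2, it suffices to show that

$$x:=\Delta_n^{BL}\le1/40\quad\Longrightarrow\quad\Delta_n\le C\varphi(x).\tag{3.5}$$

For this we may take $\mathcal F$ finite. Write $w(\omega)$ and $v(\omega)$ for the $W$ and $d_{BL}$ distances between $\hat\nu_n^\omega$ and $\nu_n$.

Suppose that $v(\omega)\le1/10$. Let $H$ be 1-Lipschitz with $EH(\nu_n)=0$, and let $\mu$ be the bootstrap mean of $H(\hat\nu_n^\omega)$. Both $H(\nu_n)$ and $H(\hat\nu_n^\omega)$ satisfy (2.2). Testing with $\min(1,(|H|-3)_+)$ shows that $|\mu|\le7$. Testing with $H$ truncated at $\pm L$, $L\ge8$, then gives

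$$|\mu|\le Lv+Ce^{-(L-7)^2/2}.$$

Optimizing over $L$ and using Kantorovich duality, we get $w\le C\varphi(v)$ on $\{v\le1/10\}$.

The event $B=\{v>1/10\}$ has probability at most $10x\le1/4$. Changing one observation changes $w$ by at most $2n^{-1/2}E|M_1-1|\le2n^{-1/2}$, so $w$ also satisfies (2.2). Since $w\le C$ off $B$, its mean is at most $C$. Hence $E(wI_B)\le10xL+Ce^{-(L-C)^2/2}$ for all $L\ge C$, which gives $E(wI_B)\le C\varphi(x)$. Jensen's inequality on the complement of $B$ completes the proof of (3.5). □

**3.5. Remark.** Two borderline questions are left open. The exact test of Theorem 3.2 is proved for the Kantorovich distance. For $d_{BL}$ and bounded classes, (3.5) gives it only up to a factor $\sqrt{\log\log n}$ at logarithmic rates. We also do not know whether Remark 2.7 holds at the endpoint $a=1/2$.
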